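# A Short Proof of Convergence for Over-Parameterized Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li proved that local gradient descent with model averaging converges for any number of local steps, finite or infinite, when the local losses are smooth, convex and share a minimizer. Their proof invokes the co-coercivity of the gradient, bounds the gradient norms, and then converts that bound into one on the loss. We give a proof that needs neither co-coercivity nor the conversion. It applies the tangent inequality for the loss once, at the minimizer shifted by half a step along the gradient. The argument covers all step sizes of the original theorem and improves its subsequential rate for the loss from $o(n^{-1/2})$ to $o(n^{-1})$. We also correct a constant in their linear rate and shorten the proof of their quasi-convex result.

## 1 Introduction

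Consider $m$ nodes that cooperate to minimize

$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i:\mathbb R^d\to\mathbb R, \tag{1}$$

where node $i$ knows only $f_i$. In each round, node $i$ takes $T_i$ gradient steps of size $\eta_i$ from the current model $x_n$, and a server averages the results. An over-parameterized model can fit the data of all nodes at once. Zhang and Li [1] express this by the following assumption, which is in force everywhere below.

**Assumption 1.** *The sets $S_i=\operatorname{argmin} f_i$ have a non-empty intersection $S$.*

Their main result [1, Theorem 2] concerns convex, $L_i$-smooth losses. It states that for all $0<\eta_i<2/L_i$ and $1\le T_i\le\infty$,

$$\liminf_{n\to\infty}\, n\|\nabla f(x_n)\|^2=0,\qquad \liminf_{n\to\infty}\, n^{1/2}\,[f(x_n)-\min f]=0. \tag{2}$$

The difficulty lies in the long steps. For $\eta_i<1/L_i$, the tangent inequality at a minimizer shows that a gradient step makes progress towards it. For $1/L_i\le\eta_i<2/L_i$ that argument gives no decrease. Zhang and Li therefore appeal to co-coercivity, which is the Baillon–Haddad theorem [2].

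The other approaches we know either restrict the step size or use a similar tool. Qin, Etesami and Uribe [3] obtain an $O(1/n)$ loss bound for an averaged iterate of local SGD, with finitely many local steps of size at most $1/(2L)$. The fixed-point approach [4, 5] needs the gradient step to be an averaged operator, which is co-coercivity again. Recent analyses of SGD [6, 7, 8] reach $2/L$ through a strengthened tangent inequality, whose form at a minimizer $x^*$ is

$$\langle\nabla f_i(x),x-x^*\rangle\ge f_i(x)-f_i(x^*)+\tfrac1{2L_i}\|\nabla f_i(x)\|^2.$$

This leaves a term $\eta_i(\eta_i-1/L_i)\|\nabla f_i(x)\|^2$, which is then treated according to its sign. Two questions arise:

- **Question 1:** *Does the ordinary tangent inequality handle all step sizes below $2/L_i$ at once?*
- **Question 2:** *Do both limits in (2) follow from a single estimate?*

We answer both positively. The decrease in squared distance produced by a gradient step is exactly $2\eta_i\langle\nabla f_i(x),x-w\rangle$, where $w=x^*+\frac{\eta_i}2\nabla f_i(x)$. We therefore compare $x$ with $w$ instead of $x^*$. Smoothness makes the excess loss at $w$ at most a fixed fraction of that at $x$. The excess losses along the iteration are then summable, and (2) follows.

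Two ingredients are borrowed. Following the distance to a common minimizer is the Fejér monotonicity argument for convex feasibility problems [9], and it is also the outer structure of the proof in [1]. Shifting a point along a gradient is the device in the textbook proof of co-coercivity [10, Theorem 2.1.5], where the shift is $1/L_i$; see also [11, Theorem 2.6]. The simplification comes from matching the shift to the step size, so that no intermediate inequality or remainder term appears.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $d(x,S)$ is the distance from $x$ to $S$, and $P_S$ is the projection onto a closed convex set $S$. A function is $L$-smooth, with $L>0$, if its gradient is $L$-Lipschitz. The *tangent inequality* for a differentiable convex function $h$ is $\langle\nabla h(x),x-w\rangle\ge h(x)-h(w)$.

## 2 Convex Cases

In this section each $f_i$ is convex and $L_i$-smooth, and $0<\eta_i<2/L_i$. This is the condition $\alpha_i:=\eta_i(2/L_i-\eta_i)>0$ of [1]. The function $f$ is $L$-smooth with $L=\frac1m\sum_iL_i$.

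> **Algorithm 1** (Model averaging, round $n$)
>
> *Node $i$:* set $x_n^{i,0}=x_n$ and $x_n^{i,t+1}=x_n^{i,t}-\eta_i\nabla f_i(x_n^{i,t})$ for $0\le t<T_i$. If $T_i=\infty$, set $x_n^{i,\infty}=\lim_{t}x_n^{i,t}$.
>
> *Server:* set $x_{n+1}=\frac1m\sum_{i=1}^m x_n^{i,T_i}$.

We may subtract a constant from each loss and move the origin to any point of $S$. From now on, therefore, $f_i\ge0$, $f_i(0)=0$ and $\nabla f_i(0)=0$.

Integrating the gradient along a segment gives Taylor's bound $f_i(x+v)\le f_i(x)+\langle\nabla f_i(x),v\rangle+\frac{L_i}2\|v\|^2$. Taking $x=0$, and then $v=-\nabla f_i(x)/L_i$ for arbitrary $x$, we get

$$f_i(v)\le\tfrac{L_i}2\|v\|^2,\qquad \|\nabla f_i(x)\|^2\le 2L_i\,f_i(x). \tag{3}$$

For the same reason, (3) holds for $f$ with constant $L$.

**Lemma 1.** *Let $\gamma_i=2\eta_i\,(1-\eta_i^2L_i^2/4)>0$. Then for every $x\in\mathbb R^d$,*

$$\|x-\eta_i\nabla f_i(x)\|^2\le\|x\|^2-\gamma_i f_i(x).$$

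**Proof:** Put $g=\nabla f_i(x)$ and $w=\frac{\eta_i}2g$. By (3), $f_i(w)\le\frac{\eta_i^2L_i}{8}\|g\|^2\le\frac{\eta_i^2L_i^2}{4}f_i(x)$. The tangent inequality now gives

$$\|x\|^2-\|x-\eta_ig\|^2=2\eta_i\langle g,x-w\rangle\ge2\eta_i\,[f_i(x)-f_i(w)]\ge\gamma_if_i(x).\qquad\square$$

**Remark:** The lemma also shows that the limit in Algorithm 1 exists, which is left implicit in [1]. By the lemma, an infinite local run is bounded and its values of $f_i$ are summable, so it has a cluster point $z\in S_i$. The lemma involves only $f_i$, so it also applies with the origin at $z$. Thus the distance to $z$ never increases, and the run converges to $z$.

### 2.1 Sublinear Rate for General Convex Losses

The following statement contains the main theorem of [1].

**Theorem 2.** *Let each $f_i$ be convex and $L_i$-smooth, with $0<\eta_i<2/L_i$ and $1\le T_i\le\infty$. Put $\gamma=\min_i\gamma_i$. Then*

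$$\frac1{2L}\sum_{n=0}^\infty\|\nabla f(x_n)\|^2\;\le\;\sum_{n=0}^\infty\,[f(x_n)-\min f]\;\le\;\frac{d(x_0,S)^2}{\gamma}. \tag{4}$$

*In particular,*

*(i)* $\liminf_{n\to\infty} n\,\|\nabla f(x_n)\|^2=0$,

*(ii)* $\liminf_{n\to\infty} n\,[f(x_n)-\min f]=0$.

**Proof:** Place the origin at $P_S(x_0)$. By Lemma 1, the first step of node $i$ lowers the squared norm by at least $\gamma f_i(x_n)$, and no later step raises it. Since $\|\cdot\|^2$ is convex,

$$\|x_{n+1}\|^2\le\frac1m\sum_{i=1}^m\|x_n^{i,T_i}\|^2\le\|x_n\|^2-\gamma f(x_n).$$

Summing over $n$ gives the right inequality in (4), and the left one is (3) for $f$. A non-negative summable sequence $a_n$ has $\liminf na_n=0$, because the harmonic series diverges. This gives (i) and (ii). $\square$

**Remark:** (1) The proof of (2) is now complete, since (ii) has $n$ where (2) has $n^{1/2}$. Compared with [1], it dispenses with co-coercivity, the double sum of local gradient norms, and the separate passage from gradients to losses through the boundedness of the iterates.

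(2) Lemma 1 uses smoothness only through (3), so it holds even for some losses whose gradients are not co-coercive. An example is the squared $\ell_p$ norm with $1<p<2$ and $d\ge2$. It satisfies (3) with constant $2d$, but its gradient is not Lipschitz.

(3) The two-case argument described in Section 1 gives Lemma 1 with the slightly better constant $2\eta_i\min\{1,2-\eta_iL_i\}$; compare [6]. Our $\gamma_i$ is always at least three quarters of this value. The constant plays no role in (2).

### 2.2 Linear Rate for Restricted Strongly Convex Losses

For completeness, we treat the two other convergence theorems of [1]. The first adds two hypotheses.

**Assumption 2.** *There are $\mu_i>0$ with $\|\nabla f_i(x)\|\ge\mu_i\,d(x,S_i)$ for all $x$.*

**Assumption 3.** *There is $c\ge1$ with $d(x,S)\le\frac cm\sum_i d(x,S_i)$ for all $x$.*

By the Cauchy–Schwarz inequality, Assumption 3 implies

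$$\frac1m\sum_{i=1}^m d(x,S_i)^2\ge c^{-2}\,d(x,S)^2. \tag{5}$$

**Theorem 3.** *In the setting of Theorem 2, let Assumptions 2 and 3 hold, and put $a=\min_i\alpha_i\mu_i^2$. Then for every $n$,*

$$d(x_{n+1},S)^2\le(1-c^{-2}a)\,d(x_n,S)^2.$$

**Proof:** Here we use the classical shift $w=g/L_i$, with $g=\nabla f_i(x)$. By (3), $f_i(w)\le f_i(x)$, so $\langle g,x-w\rangle\ge0$ and

$$\|x\|^2-\|x-\eta_ig\|^2=2\eta_i\langle g,x-w\rangle+\alpha_i\|g\|^2\ge\alpha_i\|g\|^2. \tag{6}$$

The rest follows [1]. Place the origin at $P_S(x_n)$ and average as in Theorem 2. With Assumption 2, this gives

$$d(x_{n+1},S)^2\le\|x_{n+1}\|^2\le d(x_n,S)^2-\frac am\sum_{i=1}^m d(x_n,S_i)^2.$$

Now apply (5). $\square$

**Remark:** In [1, Theorem 3] the factor is printed as $1-c^{-1}a$, and in that form the statement is false. On $\mathbb R^2$ take $f_{1}(u,v)=(u+2v)^2/10$ and $f_{2}(u,v)=(u-2v)^2/10$, with $\eta_i=1$. Then $L_i=\mu_i=\alpha_i=1$ and $S=\{0\}$. The mean of the distances to $S_1$ and $S_2$ is $\max\{|u|,2|v|\}/\sqrt5$, so $c=5/2$ is admissible. From $x_0=(1,0)$, any choice of $T_i$ gives $x_1=(4/5,0)$. But $\|x_1\|^2=16/25>3/5=1-c^{-1}a$.

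## 3 Beyond Convexity

The last convergence theorem of [1] replaces convexity and smoothness by the following condition.

**Assumption 4.** *Each $f_i$ is differentiable and has convex sublevel sets, and each $S_i$ is an affine subspace.*

If $f_i(w)\le f_i(x)$, then $f_i\le f_i(x)$ on the segment from $x$ to $w$. Differentiating at $x$ gives the standard substitute for the tangent inequality:

$$f_i(w)\le f_i(x)\quad\Longrightarrow\quad\langle\nabla f_i(x),x-w\rangle\ge0. \tag{7}$$

This fact and the equivalence of norms replace the three preparatory lemmas of [1, Section 3.1].

**Theorem 4.** *Let Assumption 4 hold, let every $T_i=\infty$, and suppose that each local run converges to a minimizer of its loss. Then Assumption 3 holds for some $c\ge1$, and for any such $c$,*

$$d(x_n,S)\le(1-c^{-2})^{n}\,d(x_0,S).$$

**Proof:** With the origin in $S$, all the $S_i$ are linear subspaces. Both $d(x,S)$ and $\frac1m\sum_id(x,S_i)$ define norms on the finite-dimensional space $\mathbb R^d/S$, so $c$ exists.

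By (7), the linear form $w\mapsto\langle\nabla f_i(x),w\rangle$ is bounded above on the subspace $S_i$, so it vanishes there. Node $i$ therefore moves orthogonally to $S_i$, and its limit in $S_i$ is $P_{S_i}x_n$. Thus $x_{n+1}=Ax_n$ with $A=\frac1m\sum_iP_{S_i}$.

The matrix $A$ is symmetric and is the identity on $S$, so it preserves $S^\perp$. For $x\in S^\perp$, (5) gives

$$0\le\langle x,Ax\rangle=\|x\|^2-\frac1m\sum_{i=1}^m d(x,S_i)^2\le(1-c^{-2})\|x\|^2.$$

Hence $A$ has norm at most $1-c^{-2}$ on $S^\perp$. Since $d(x_n,S)=\|A^nP_{S^\perp}x_0\|$, the claim follows. $\square$

**Remark:** (1) Theorem 4 implies [1, Theorem 7], whose exponent is $n/2$. Convergence of a local run is understood there too as convergence to a point of $S_i$; see the proof of [1, Lemma 5]. The last paragraph of our proof is the known spectral argument for simultaneous projections, whose exact rate was determined by Reich and Zalas [12].

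(2) The proof of (6) uses convexity only through (7). Averaging and summing (6) therefore proves conclusion (i) of Theorem 2 for $L_i$-smooth quasi-convex losses, with no affine assumption, provided the local limits exist when $T_i=\infty$.

## 4 Conclusion

The convergence theorem of Zhang and Li follows from Taylor's bound, one tangent inequality, averaging and a telescoping sum. Comparing the iterate with the minimizer shifted by half a step treats short and long steps together. It also bounds the loss directly, so both conclusions come from one estimate, and the second is stronger than in the original statement.
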